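# Smoothed total variation beats exact total variation on shaded piecewise smooth images in small Gaussian noise

Claude

*Autonomous unpublished manuscript*

Abstract—**The total variation (TV) penalty is often made differentiable by adding a constant β under the square root. This is usually seen as a concession to the solver. We show that it changes the error exponent. Consider box-constrained restoration of an $N\times N$ image from a well-conditioned blur and Gaussian noise of level $\sigma=N^{-a}$, where $0<a<7/12$. Take any unsaturated piecewise $C^2$ image that has a shaded region and an edge with an arc of positive slope. Up to logarithmic factors, the best mean squared error of the usual discrete isotropic TV is $\sigma^{8/7}/N$, while that of its smoothed version is $\sigma^{4/3}/N$. The smaller error is reached when $\sqrt\beta$ is of the order of the shading gradient. We also prove that no convex edge-preserving penalty on pairs of neighboring pixels has worst-case error of smaller order than $\sigma^{4/3}/N$ over piecewise smooth images.**

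Keywords: Total variation, smoothing factor, box constraints, penalized likelihood, staircasing, mean squared error.

## I. Introduction

The TV penalty [2] preserves edges but is not differentiable. Gradient-based solvers therefore replace $|Du|$ by $\sqrt{|Du|^2+\beta}$, and classical theory justifies this by letting $\beta\to0$ [3]. Much later work, such as [4] and [5], was devoted to solving the problem with $\beta=0$.

Chan and Ma [1] introduced a multiplicative algorithm for box-constrained penalized likelihood restoration which needs $\beta>0$. They compared it with the method of [5], using the same box and the same penalty weight, and treated the two objectives as practically the same. Yet at two of three noise levels their method reached a higher peak signal-to-noise ratio (PSNR). This raises a question about the estimators themselves. Is the smoothed problem merely an approximation, or is it the better problem to solve?

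Nonsmooth penalties create flat zones, known as staircasing [6], [7], and penalties that are quadratic near zero have long been used [8], [9]. The quantitative theory concerns mainly anisotropic TV with $\beta=0$. For images of total variation $O(N)$ it gives the mean squared error $\sigma/N$ up to logarithms, which is minimax for that class [10], [11]. Sharper rates are known for images that are constant on rectangles [12], [13]. Huber-type penalties are known to help for sums of sparse and dense coefficient vectors [14]. We know of no published result that determines the error of isotropic TV on a shaded image, or that separates its rate from that of smoothed TV.

This paper does both, for Gaussian noise of level $\sigma=N^{-a}$ with $0<a<7/12$ and for blurs of bounded condition number. Let the image be piecewise smooth and unsaturated, with a shaded region and a rising edge (Properties A and B below). For penalty weights $\sigma\log^2N\le\lambda\le1$ and for $0\le\beta\le N^{-2}$, the mean squared error is, up to logarithmic factors,

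$$\frac1N\left(\lambda^2+\min\left\{\frac{\sigma^{4/3}}{\lambda^{1/3}},\ \frac{\sigma^2}{\lambda N\sqrt\beta}\right\}\right).$$

Parameters outside this range do not improve the optimal exponents. Thus smoothing raises the exponent of $\sigma$ from $8/7$ to $4/3$ on each such image, even if exact TV is tuned with knowledge of the true image.

The reason is that exact TV has no curvature in the direction of the image gradient. In a shaded region it averages noise only over thin strips along the level lines. Smoothing supplies the missing curvature without increasing the order of the bias at edges.

Section II describes the model. Sections III and IV prove the upper and lower bounds. Section V compares the penalties, and Section VI concludes.

## II. The method

Pixels are indexed by $j\in(\mathbb Z/N\mathbb Z)^2$, and $n=N^2$. The dynamic range is scaled to $[0,1]$. The true image $x$ is observed through

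$$y=Ax+\sigma z,\qquad \kappa\|u\|\le\|Au\|\le\|u\|\ \text{ for all }u. \tag{1}$$

Here $z$ is standard Gaussian, $\|\cdot\|$ is the Euclidean norm, and $\sigma=N^{-a}$. The numbers $\kappa>0$ and $a\in(0,7/12)$ are fixed throughout. Condition (1) covers denoising, and every fixed nonnegative point spread function of unit mass whose transfer function has no zero.

Let $D_iu(j)=u(j+e_i)-u(j)$ and $D=(D_1,D_2)$. Put $V_u=(Du,\sqrt\beta)$, which is a field of vectors in $\mathbb R^3$, and write $V=V_x$. As in [1], the restored image is

$$\hat x=\arg\min_{0\le u\le1}\ \tfrac12\|Au-y\|^2+\lambda\mathcal J(u),\qquad \mathcal J(u)=\sum_j|V_u(j)|. \tag{2}$$

The parameters $\lambda,\beta\ge0$ are deterministic. We study

$$r^2=\mathbb E\|\hat x-x\|^2,\qquad R(\lambda,\beta)=r^2/n.$$

With $\xi=\sigma A^\top z$, the image $\hat x$ maximizes over the box the function

$$F(u)=\langle\xi,u-x\rangle-\tfrac12\|A(u-x)\|^2-\lambda\big(\mathcal J(u)-\mathcal J(x)\big).$$

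We have $F(\hat x)\ge F(x)=0$, and we put $G=\mathbb EF(\hat x)$.

Fix $K\ge4$. We use two properties of $x$.

**Property A:** We have $0\le x\le1$, and there is a set $E$ of at most $KN$ pixels such that

1) $|Dx(j)|\le K/N$ for $j\notin E$, and
2) $|Dx(j)-Dx(j')|\le K/N^2$ for neighbors $j,j'\notin E$.

Call $j$ a *corner* if, for some $s$ with $|s|\ge1/K$, the vectors $Dx(j)$, $Dx(j-e_2)$ and $Dx(j-e_1)$ are within $|s|/40$ of $(-s,0)$, $(0,s)$ and $(0,0)$ respectively.

**Property B:**

1) $1/K\le x\le1-1/K$,
2) $|Dx|\ge1/(KN)$ on a square $Q$ of side at least $N/K$ that does not meet $E$, and
3) there are at least $N/K$ corners.

These properties hold for ordinary scenes. Sample a function on the unit square that has bounded first and second derivatives away from finitely many $C^1$ arcs, and whose values lie in a compact subset of $(0,1)$. Then A and B1 hold for some $K$ and all large $N$. So does B2, unless the function is piecewise constant.

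Condition B3 holds if an isolated piece of edge, with nonzero jump, is a graph with positive slope. Indeed, the lowest pixel above the graph in a column is a corner whenever that pixel is higher in the next column. Every smooth closed contour has an arc of positive slope.

Write $L=\log N$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve constants depending only on $K,\kappa,a$. All statements are for $N$ large in terms of these three numbers. The main parameter range is

$$\sigma L^2\le\lambda\le1,\qquad 0\le\beta\le N^{-2}, \tag{3}$$

and in this range we define

$$\theta=\max\{(\sigma/\lambda)^{2/3},\,N\sqrt\beta\}\le1,\qquad \rho=\lambda^2+\frac{\sigma^2}{\lambda\theta}. \tag{4}$$

## III. Upper error bound

Writing noise as a divergence is the idea behind [10], and dual certificates are standard in regularization theory [15]. Here the vector field must have a very small component in the direction of the image gradient.

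**Lemma 1:** Let $1/N\le\theta\le1$ and let $\nu\in\mathbb R^2$ be a unit vector. There is a vector field $w$, linear in $\xi$, such that with probability at least $1-N^{-20}$, at every pixel,

$$|w|\lesssim\frac{\sigma L}{\sqrt\theta},\qquad |\nu\cdot w|\lesssim\sigma L\sqrt\theta,\qquad |\xi-D^\top w|\lesssim\frac{\sigma L}{N\sqrt\theta}.$$

*Proof:* Let $\tau$ be a unit vector orthogonal to $\nu$. Put $W=\tau\tau^\top+\theta^2\nu\nu^\top$ and

$$w=WD(D^\top WD+N^{-2}I)^{-1}\xi.$$

The symbol of $D$ is $\hat D=(e^{i\omega_1}-1,e^{i\omega_2}-1)$. That of $D^\top WD$ is $q=|\tau\cdot\hat D|^2+\theta^2|\nu\cdot\hat D|^2$, and $q\ge\theta^2|\hat D|^2$.

By symmetry assume $|\tau_1|\ge1/\sqrt2$. Let $s\ge1/N$. If $q\le s^2$, then $|e^{i\omega_2}-1|\le s/\theta$. For each $\omega_2$, the number $e^{i\omega_1}$ is also confined to a disc of radius $\sqrt2s$. So at most $Cns^2/\theta$ frequencies have $q\le s^2$. Summing over dyadic $s$ gives

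$$\frac1n\sum_\omega\frac1{q+N^{-2}}\lesssim\frac L\theta.$$

The covariance of $\xi$ is at most $\sigma^2I$. By Parseval's identity, the variances of $\tau\cdot w$, $\nu\cdot w$ and $\xi-D^\top w$ at a pixel are at most $C\sigma^2L/\theta$ times $1$, $\theta^2$ and $N^{-2}$ respectively. A Gaussian union bound completes the proof. ■

Under Property B, define on $Q$

$$\nu=Dx/|Dx|,\qquad \Gamma_u=|V_u|-V_u\cdot V/|V|\ge0.$$

If Property B is not assumed, take $Q$ to be empty.

**Theorem 1:** Assume (1), Property A and (3). Then $R(\lambda,\beta)\lesssim L^2\rho/N$. More precisely,

$$r^2+G+\lambda\,\mathbb E\sum_Q\Gamma_{\hat x}\lesssim L^2N\rho. \tag{5}$$

*Proof:* Let $S=(p,p_3)$ be any field in $\mathbb R^2\times\mathbb R$ with $|S|\le1$. Then

$$\mathcal J(u)-\mathcal J(x)=\langle D^\top p,u-x\rangle+\sum\big(|V_u|-S\cdot V_u\big)-\sum\big(|V|-S\cdot V\big), \tag{6}$$

and every term of the two sums is nonnegative. We make two choices of $S$.

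Put $V'=(Dx,\max\{\sqrt\beta,N^{-3/2}\})$. Let $S^0=(p^0,p^0_3)$ equal $V'/|V'|$ off $E$. On $E$, let it be a unit vector with $S^0\cdot V=|V|$. Between neighbors outside $E$, the field $p^0$ changes by $O(N^{-1/2})$. Hence $\|D^\top p^0\|^2\lesssim N$.

Whenever $|S|\le1$, we have

$$|V|-S\cdot V\le|V'|-S\cdot V'+N^{-3/2}. \tag{7}$$

After summation and multiplication by $\lambda$, the last term contributes $\lambda\sqrt N$, which is at most $N\rho$. This is clear if $\lambda\ge N^{-1/2}$. Otherwise it follows from $\rho\ge\lambda(\sigma/\lambda)^2\ge\lambda N^{-1/6}$.

For the first choice, take $S=V/|V|$ on $Q$ and $S=S^0$ elsewhere. The boundary of $Q$ has $O(N)$ pixels, so again $\|D^\top p\|^2\lesssim N$. By (6),

$$\lambda\big(\mathcal J(u)-\mathcal J(x)\big)\ge\lambda\sum_Q\Gamma_u-C\lambda\sqrt N\|u-x\|-N\rho. \tag{8}$$

For the second choice, let $\chi_m$ be the bilinear hat functions at the nodes $q_m\in\theta\mathbb Z^2$ whose supports meet the unit disc. Let $w^m$ be the field of Lemma 1 for the direction of $q_m$, with any direction if $q_m=0$. With probability $1-O(N^{-18})$, the bounds of Lemma 1 hold for all $m$. We work on this event.

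Off $E$, put

$$w=\sum_m\chi_m(p^0)\,w^m,\qquad \delta=\frac{\sigma^2L^2}{\lambda^2\theta}\le L^{-2/3}.$$

Since $|p^0-q_m|\le2\theta$ whenever $\chi_m(p^0)\ne0$,

$$|w|/\lambda\lesssim\sqrt\delta,\qquad |p^0\cdot w|/\lambda\lesssim\theta\sqrt\delta.$$

If $\theta=(\sigma/\lambda)^{2/3}$, then $\theta\le\sqrt\delta$, and we set $Y=(2/\lambda)(w,0)$. Otherwise $\theta=N\sqrt\beta\lesssim p^0_3$, and we set $Y=(2/\lambda)(w,-p^0\cdot w/p^0_3)$. In both cases

$$|Y|^2+|S^0\cdot Y|\lesssim\delta.$$

So for a large constant $C_0$, the vector $S=(1-C_0\delta)S^0+Y$ has length at most one. We use this vector off $E$, and $S^0$ on $E$. By (7),

$$\lambda\sum\big(|V|-S\cdot V\big)\lesssim\lambda\delta N+N\rho\lesssim L^2N\rho.$$

Each $\chi_m$ is $O(1/\theta)$-Lipschitz, and at most four are nonzero at any point. At pixels that are neither in nor next to $E$, it follows that

$$|\xi-D^\top w|\lesssim\sigma L\theta^{-3/2}N^{-1/2}\le\lambda LN^{-1/2}.$$

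At the other $O(N)$ pixels, $|2\xi-\lambda D^\top p|\lesssim\lambda$. Thus $\|2\xi-\lambda D^\top p\|\lesssim\lambda L\sqrt N$, and (6) gives

$$\lambda\big(\mathcal J(u)-\mathcal J(x)\big)\ge2\langle\xi,u-x\rangle-C\lambda L\sqrt N\|u-x\|-CL^2N\rho. \tag{9}$$

Averaging (8) and (9), and using (1), we obtain

$$F(u)+\tfrac14\kappa^2\|u-x\|^2+\tfrac12\lambda\sum_Q\Gamma_u\lesssim L^2N\rho.$$

Take $u=\hat x$. The left side is always at most $Cn+\sqrt n\|\xi\|$, so the exceptional event contributes $O(N^{-7})$ to its expectation. This is negligible, since $N\rho\ge N\sigma^2\ge N^{-1/6}$. ■

## IV. Lower error bound

Properties A and B are assumed throughout this section. Put $\mu=\lambda/\sqrt{1+\beta}$.

### A. Bias at edges

The discretization in (2) is known to blur oblique edges [16]. We need a quantitative form of this fact.

**Lemma 2:** For all $\lambda,\beta\ge0$, we have $r^2\ge cN\min\{\mu,1\}^2-CN\sigma^2$.

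*Proof:* Let $f=\hat x-x$ and let $j$ be a corner, say with $s>0$. Suppose $|f|\le c$ on the $3\times3$ block around $j$, where $c$ is small. Then $0<\hat x(j)<1$, and the three gradients of $\hat x$ in the definition of a corner are within $s/20$ of their stated values.

Let $m(t)=t/\sqrt{t^2+\beta}$. Every subgradient of $\mathcal J$ at $\hat x$ has $j$th coordinate

$$-p_1(j)-p_2(j)+p_2(j-e_2)+p_1(j-e_1),$$

where $|p|\le1$, and $p=D\hat x/|V_{\hat x}|$ if $V_{\hat x}\ne0$. This coordinate is at least $(0.87+0.9-1)\,m(0.95s)\gtrsim(1+\beta)^{-1/2}$. Optimality gives $|(A^\top Af-\xi)(j)|\gtrsim\mu$.

So at every corner, $\min\{\mu,1\}^2$ is at most a constant times

$$\sum_{\text{block}}f^2+(A^\top Af)(j)^2+\xi(j)^2.$$

Sum over $\lceil N/K\rceil$ corners and take expectations. ■

### B. Noise in shaded regions

We now show that the restoration cannot ignore the noise on small rectangles aligned with the level lines. We resample that noise and build a competitor from the resulting restoration. Averaging two opposite perturbations to cancel their first-order cost is a device from statistical mechanics [17]. Perturbation arguments of a related kind are used for surfaces in random media [18].

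We treat three cases.

- (i) Condition (3) holds and $\lambda^2\le\sigma^2/(\lambda\theta)$. Put $\bar\lambda=\lambda$.
- (ii) $\lambda<\sigma L^2$ and $\beta\le N^{-2}$. Put $\bar\lambda=\sigma L^2$ and $\theta=1$.
- (iii) $\beta>N^{-2}$ and $\mu\le\sigma^{2/3}$.

In case (iii), set $\eta=0$ and $h=\ell=\sigma^{1/3}\sqrt N$. In cases (i) and (ii), set

$$M=L^5,\quad \eta=M^{-9},\quad \ell=\sqrt{\bar\lambda N/\eta},\quad h=\theta\ell/M,\quad t=\frac{\sigma N}{\sqrt{h^3\ell}}.$$

In case (i) we have $\lambda\le\sigma^{4/7}$, and hence $\theta^2\ell\ge\sigma^{6/7}\sqrt N$. This is a positive power of $N$ because $a<7/12$. In case (ii), $\theta^2\ell\ge\sqrt{\sigma N}$. Consequently, in both cases,

$$h^2\ge M^4\ell,\qquad \theta h\ge1,\qquad \ell^2\le hN,\qquad t^2=\frac{M^3\eta^2\sigma^2}{\theta^3\bar\lambda^2}\le M^3\eta^2. \tag{10}$$

We call case (i) with $\theta<M^{-6}$ the *thin case*.

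Pack $Q$ with squares of side $10\ell$. In each square, take the value $v_T$ of $Dx$ at the center, its direction $\nu_T$, and an orthogonal unit vector $\tau_T$. Place in the square $\asymp\ell/h$ disjoint rectangles $T$ with half-sides $2h$ along $\nu_T$ and $2\ell$ along $\tau_T$. On $T$ we have $|Dx-v_T|\lesssim\ell/N^2$ and $|\nu-\nu_T|\lesssim\ell/N$.

The total number of rectangles is $d\asymp n/(h\ell)$. In cases (i) and (ii),

$$\sigma^2d\asymp M\eta\,\frac{N\sigma^2}{\bar\lambda\theta}. \tag{11}$$

Let $j_T$ be the center of $T$, and let $T^\circ$ be $T$ shrunk about $j_T$ by the factor $3/4$. Fix a nonzero smooth function $\psi$ supported in $[-1,1]^2$. Let $\alpha=c_1\sigma/\sqrt{h\ell}$, where $c_1\le1$ will be chosen last. Until then, implied constants do not depend on $c_1$. Define

$$g_T(j)=\alpha\,\psi(\zeta),\qquad \omega_T(j)=\frac{\alpha}{h|v_T|}\,\partial_1\psi(\zeta),\qquad \zeta=\Big(\frac{(j-j_T)\cdot\nu_T}{h},\frac{(j-j_T)\cdot\tau_T}{\ell}\Big).$$

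In case (iii), put $\omega_T=0$ instead. Then $\|g_T\|\asymp c_1\sigma$. In cases (i) and (ii), Taylor's formula and (10) give

$$|\omega_T|\lesssim t,\qquad |D\omega_T|\lesssim t/h,\qquad |\tau\cdot D\omega_T|\lesssim t/\ell, \tag{12}$$

$$|Dg_T-\omega_TDx|+|D\omega_T|\,|Dx|\lesssim\frac\alpha\ell+\frac\alpha{h^2}+\frac{\alpha\ell}{hN}\lesssim\frac\alpha\ell. \tag{13}$$

Here $\tau(j)$ is a unit vector orthogonal to $\nu(j)$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $Ag_T$. Put $\tilde z=(I-\Pi)z+\Pi z'$, where $z'$ is an independent copy of $z$. Let $\tilde x$ be the restoration for the noise $\tilde z$. For the rest of this section write

$$f=\tilde x-x,\qquad v=D\tilde x,\qquad \Gamma=\Gamma_{\tilde x},\qquad \Gamma_T=\sum_T\Gamma.$$

Call $T$ *good* if $\sum_Tf^2\le\sigma^2$. In the thin case, require also that $\Gamma_T\le M\theta^2h\ell/N$. In case (i), Theorem 1 gives

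$$G+\lambda\,\mathbb E\sum_Q\Gamma\lesssim L^2\frac{N\sigma^2}{\lambda\theta}\le L^2\lambda N\theta^2. \tag{14}$$

By Markov's inequality, the expected number of bad rectangles is in all cases at most $r^2/\sigma^2+o(d)$.

Each $\varepsilon_T=\operatorname{sign}\langle z,Ag_T\rangle$ is a fair sign. It is a function of $\Pi z$, which is independent of $\tilde z$. Our competitor is

$$x'=(1-\eta)\tilde x+\eta x+\gamma,\qquad \gamma=\sum_{T\text{ good}}\varepsilon_T(g_T+\omega_Tf). \tag{15}$$

It lies in the box. On a good rectangle $|x'-x|\lesssim\sigma$, and elsewhere $x'$ is a convex combination of $\tilde x$ and $x$. The term $\omega_Tf$ makes the perturbation nearly a local change of contrast, along which exact TV is linear.

Put

$$X=\mathbb E\big[\mathcal J(x')-(1-\eta)\mathcal J(\tilde x)-\eta\mathcal J(x)\big].$$

By independence,

$$\mathbb E\langle z,Af\rangle=\mathbb E\langle(I-\Pi)\tilde z,Af\rangle\ge\mathbb E\langle\tilde z,Af\rangle-\sqrt d\,r,$$

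$$\mathbb E\langle z,A\gamma\rangle=\mathbb E\langle\Pi z,A\gamma\rangle\ge c\,c_1\sigma\,\mathbb E\#\{T\text{ good}\}-\sqrt d\,r.$$

Also $\mathbb E\|x'-x\|^2\lesssim r^2+c_1^2\sigma^2d$. Insert these bounds in $G\ge\mathbb EF(x')$. Since $\tilde z$ has the law of $z$, the terms in $\tilde x$ that carry the factor $1-\eta$ contribute at least $(1-\eta)G$. We obtain

$$c_1\sigma^2\,\mathbb E\#\{T\text{ good}\}\lesssim c_1^2\sigma^2d+r^2+\sigma\sqrt d\,r+\eta G+\lambda\max\{X,0\}. \tag{16}$$

It remains to bound the last two terms.

### C. A pointwise bound

In the thin case, a mean square bound on $f$ is not enough. We use two consequences of the definition of $\Gamma$:

$$|v|-\nu\cdot v\lesssim\Gamma,\qquad \beta/|V_{\tilde x}|\lesssim\Gamma+N\beta. \tag{17}$$

The first holds because $\Gamma\ge(|Dx|/|V|)(|v|-\nu\cdot v)$, by the Cauchy–Schwarz inequality. The second is trivial if $\beta=0$ (its left side is then read as zero) or if $|V_{\tilde x}|\ge1/N$. Otherwise, compare the third coordinates of $V_{\tilde x}/|V_{\tilde x}|$ and $V/|V|$. These unit vectors have squared distance $2\Gamma/|V_{\tilde x}|$.

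**Lemma 3:** In the thin case, let $k=h/M^2$. Every good rectangle satisfies

$$\sum_{T^\circ}\big(|f|-Ck/N\big)_+\lesssim k\,\Gamma_T.$$

*Proof:* Put $m=\ell/M^9$. Both $k$ and $m$ are large, and we ignore their rounding. By (10) and the definition of a good rectangle,

$$m\le k^2,\qquad M^6\theta m=k,\qquad \sum_Tf^2\le\frac{k^3m}{N^2},\qquad \Gamma_T\le\frac{M^6\theta k^2}N. \tag{18}$$

We may exchange the two coordinates, and we may change the signs of both $x$ and $\tilde x$. So assume that the first component of $\nu_T$ is at least $1/\sqrt2$. By (17), $\big|v-|v|\nu\big|^2\lesssim|v|\Gamma$. Hence, on $T$,

$$v_1\ge|v|/4-C\Gamma,\qquad |\tau\cdot v|\lesssim\sqrt{|v|\Gamma}. \tag{19}$$

Let $s\in[-1,1]$ be the ratio of the second component of $\nu_T$ to the first. Put

$$\mathcal Df(j)=(D_2-sD_1)f(j)=f(j+e_2)-sf(j+e_1)-(1-s)f(j).$$

Since $\ell/N\le\theta$, the second inequality in (19) yields

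$$|\mathcal Df|\lesssim M^6\theta\,\big(|v|+1/N\big)+\Gamma/(M^6\theta). \tag{20}$$

Fix a pixel of $T^\circ$ and take it as the origin. Let $P_b$ be the parallelogram $|j_2|\le m$, $|j_1+sj_2|\le bk$. Then $P_7\subset T$, and (18) gives $\sum_{P_7}|f|\lesssim k^2m/N$.

Let $\chi\ge0$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Multiply the first inequality in (19) by $\chi((j_1+sj_2)/(3k))$. Write $v_1=D_1x+D_1f$ and sum by parts along each row. This gives

$$\sum_{P_3}|v|\lesssim km/N+\Gamma_T.$$

By (18), (20) and $M^6\theta<1$, it follows that

$$\sum_{P_3}|\mathcal Df|\lesssim k^2/N. \tag{21}$$

Now let $\chi_k(j)=\chi((j_1+sj_2)/k)$ and $U(i)=\sum_{j_2=i}\chi_k(j)|f(j)|$. The first-order terms cancel in the Taylor expansion

$$s\chi_k(j+e_2-e_1)+(1-s)\chi_k(j+e_2)=\chi_k(j)+O(k^{-2}).$$

Therefore

$$U(i+1)-U(i)=\sum_{j_2=i}\chi_k(j+e_2)\,\mathcal D|f|(j)+O\Big(k^{-2}\sum_{j\in P_3,\ j_2=i}|f(j)|\Big).$$

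The triangle inequality gives $\mathcal D|f|\le|\mathcal Df|$ if $s\ge0$, and $-\mathcal D|f|\le|\mathcal Df|$ if $s<0$. Compare $U(0)$ with the $m$ rows below it in the first case, and with the $m$ rows above it in the second. Averaging over those rows gives

$$U(0)\lesssim\big(m^{-1}+k^{-2}\big)\sum_{P_3}|f|+\sum_{P_3}|\mathcal Df|\lesssim k^2/N.$$

So row zero contains, on each side of the origin and within distance $k$, a pixel where $|f|\lesssim k/N$. By (19), $D_1f\ge-C\Gamma-K/N$. The pixel on the right therefore bounds $f(0)$ from above, and the pixel on the left bounds it from below:

$$|f(0)|\le Ck/N+C\sum_{|i|\le k}\Gamma(ie_1).$$

Summing over the choice of origin proves the lemma. ■

### D. The cost of the competitor

**Lemma 4:** In cases (i)–(iii), both $\eta G$ and $\lambda X$ are at most $C(c_1^2\sigma^2d+r^2)+o(\sigma^2d)$.

*Proof:* We first consider $\eta G$. It vanishes in case (iii). In case (i) it is $o(\sigma^2d)$ by (11) and (14).

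In case (ii), let $u$ be $2\hat x-x$ clipped to $[0,1]$. Clipping does not increase $\mathcal J$, so $\mathcal J(u)\le2\mathcal J(\hat x)+\mathcal J(x)$. It affects only pixels where $|\hat x-x|\ge1/(2K)$. The inequality $F(u)\le F(\hat x)$ therefore gives

$$F(\hat x)\lesssim(1+\|\xi\|_\infty)\|\hat x-x\|^2+\lambda\mathcal J(x).$$

Here $\mathcal J(x)\lesssim N$ and $n\,\mathbb E(\|\xi\|_\infty-1)_+=o(1)$. Thus $G\lesssim r^2+\bar\lambda N$. By (11), $\eta\bar\lambda N\asymp\sigma^2d/L$, as required.

We turn to $X$. For $U,W\in\mathbb R^3$, let

$$\Delta(U,W)=\tfrac12\big(|U+W|+|U-W|\big)-|U|.$$

If $U\ne0$, split $W$ into its parts parallel and orthogonal to $U$. Then

$$\Delta(U,W)\le\frac{|W_\perp|^2}{|U|}+\Big(|W_\parallel|-\frac{|U|}2\Big)_+\le\frac{|W|^2}{|U|}. \tag{22}$$

To see this, truncate $W_\parallel$ to length $|U|/2$, use that $\Delta$ is 1-Lipschitz in $W$, and apply $\sqrt{p^2+q^2}\le p+q^2/(2p)$.

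By convexity, pixels with $D\gamma=0$ contribute at most zero to $X$. Every other pixel lies in $T^\circ$ for exactly one good $T$, and we drop the subscript $T$. There are $O(dh\ell)$ such pixels, and $\alpha^2dh\ell=c_1^2\sigma^2d$.

*Case (iii).* Average over the sign $\varepsilon$. By (22), each pixel contributes at most $\lambda|Dg|^2/\sqrt\beta$ to $\lambda X$. This is $O(\alpha^2)$, since $\lambda/\sqrt\beta\le2N\mu\le2h^2$.

In the other cases we write $D(g+\omega f)=\Omega v+e$, where $\Omega$ is a diagonal matrix of size $O(t)$. The triangle inequality, averaged over $\varepsilon$, bounds the contribution of a pixel to $X$ by the expectation of $\Delta_1+\Delta_2$, where

$$\Delta_1=\Delta\big((1-\eta)V_{\tilde x},(\Omega v,0)\big),\qquad \Delta_2=\Delta\big(\eta V,(e,0)\big).$$

If $V_{\tilde x}=0$, then $\Delta_1=0$.

*Cases (i) and (ii) with $\theta\ge M^{-6}$.* The product rule allows the choice

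$$\Omega=\omega(j)I,\qquad e=Dg-\omega Dx+\big(f(j+e_i)D_i\omega(j)\big)_{i=1,2}.$$

The vector $(\Omega v,0)$ differs from $\omega V_{\tilde x}$ by $O(t\sqrt\beta)$. So $\Delta_1\lesssim t^2\sqrt\beta\le t^2\theta/N$. By (10) and (11),

$$\lambda\sum\Delta_1\lesssim\bar\lambda Nt^2\theta\asymp(M^2\eta/\theta)\,\sigma^2d=o(\sigma^2d).$$

By (12), (13) and (22),

$$\lambda\Delta_2\lesssim\ell^2|e|^2\lesssim\alpha^2+(Mt/\theta)^2\sum_if(j+e_i)^2.$$

Since $Mt/\theta\le1$, these terms have expected sum $O(c_1^2\sigma^2d+r^2)$.

*The thin case.* Use the other form of the product rule:

$$\Omega=\operatorname{diag}\big(\omega(j+e_1),\omega(j+e_2)\big),\qquad e=(Dg-\Omega Dx)+f(j)D\omega(j).$$

Now $(\Omega v,0)$ differs from $\omega V_{\tilde x}$ by $O(t|v|/h+t\sqrt\beta)$. Hence

$$\Delta_1\lesssim t^2\big(|v|/h^2+\beta/|V_{\tilde x}|\big).$$

Summation by parts gives $|\sum_Q\nu\cdot v|\lesssim N$, because $0\le\tilde x\le1$. So (14) and (17) give $\mathbb E\sum_Q|v|\lesssim N$. Using (14), (17), $1/h\le\theta$ and $N^2\beta\le\theta^2$, we find

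$$\lambda\,\mathbb E\sum\Delta_1\lesssim L^2\lambda N\theta^2t^2\asymp L^2M^2\eta\,\sigma^2d=o(\sigma^2d).$$

For $\Delta_2$, note that $|Dg-\Omega Dx|\lesssim\alpha/\ell$ by (13). The angle between $V$ and $(\nu,0)$ is $O(\theta)$. By (12), the part of $(D\omega,0)$ orthogonal to $V$ is therefore $O(t/\ell+\theta t/h)=O(Mt/\ell)$. The first inequality in (22) gives

$$\lambda\Delta_2\lesssim\alpha^2+M^2t^2f^2+\frac{\lambda t}h\Big(|f|-\frac{c\eta h}{tN}\Big)_+.$$

The first two terms have expected sum $O(c_1^2\sigma^2d+r^2)$. By (10), $\eta h/t\ge\sqrt M\,k$, so Lemma 3 applies to the third. Its expected sum is at most

$$C\lambda\,\frac{tk}h\,\mathbb E\sum_Q\Gamma\lesssim\eta\lambda\,\mathbb E\sum_Q\Gamma=o(\sigma^2d),$$

by (11) and (14). ■

**Theorem 2:** Assume (1) and Properties A and B.

1) If (3) holds, then $R(\lambda,\beta)\gtrsim L^{-40}\rho/N$.
2) If $\beta\le N^{-2}$ and (3) fails, then $R(\lambda,\beta)\gtrsim L^{-42}\sigma/N$.
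3) If $\beta>N^{-2}$, then $R(\lambda,\beta)\gtrsim\sigma^{4/3}/N$.

*Proof:* We claim that $r^2\gtrsim\sigma^2d$ in cases (i)–(iii). We may assume $r^2\le\sigma^2d/4$, so the expected number of good rectangles is at least $d/2$. Then (16) and Lemma 4 give

$$c_1\sigma^2d\lesssim c_1^2\sigma^2d+r^2+\sigma\sqrt d\,r+o(\sigma^2d).$$

Fixing $c_1$ small proves the claim.

The quantity $\sigma^2d$ is of order $L^{-40}N\rho$ in case (i), $L^{-42}N\sigma$ in case (ii), and $N\sigma^{4/3}$ in case (iii).

Lemma 2 covers the remaining parameters. If (3) holds and $\lambda^2>\sigma^2/(\lambda\theta)$, it gives $r^2\gtrsim N\lambda^2\gtrsim N\rho$. If $\beta\le N^{-2}$ and $\lambda>1$, it gives $r^2\gtrsim N$. If $\beta>N^{-2}$ and $\mu>\sigma^{2/3}$, it gives $r^2\gtrsim N\sigma^{4/3}$. ■

## V. Results

### A. Compare smoothed TV with exact TV

**Theorem 3:** Assume (1) with $\sigma=N^{-a}$ and $0<a<7/12$. For every image with Properties A and B,

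$$L^{-40}\,\frac{\sigma^{8/7}}N\ \lesssim\ \inf_{\lambda\ge0}R(\lambda,0)\ \le\ R(\sigma^{4/7},0)\ \lesssim\ L^2\,\frac{\sigma^{8/7}}N,$$

$$L^{-40}\,\frac{\sigma^{4/3}}N\ \lesssim\ \inf_{\lambda,\beta\ge0}R(\lambda,\beta)\ \le\ R(\sigma^{2/3},N^{-2})\ \lesssim\ L^2\,\frac{\sigma^{4/3}}N.$$

*Proof:* The upper bounds follow from Theorem 1. In the range (3), we have $\rho\ge\lambda^2+\sigma^2/\lambda\ge\sigma^{4/3}$. If also $\beta=0$, then $\rho=\lambda^2+\sigma^{4/3}\lambda^{-1/3}\ge\sigma^{8/7}$. Since $L^{-42}\sigma\ge\sigma^{8/7}$ for large $N$, Theorem 2 gives the lower bounds. ■

Measure restoration quality by $10\log_{10}(1/R)$, and the input level by $10\log_{10}(1/\sigma^2)$. The gain from smoothing is then $2/21+o(1)$ times the input level in decibels. It tends to infinity, and it is achieved by parameters that do not depend on the image.

### B. Compare smoothed TV with other edge-preserving penalties

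Let $\phi$ be even and convex, with $\phi'(t)/t$ nonincreasing for $t>0$, where $\phi'$ is the right derivative. This monotonicity is one of the usual edge-preserving conditions [9]. Replace $\lambda\mathcal J$ in (2) by

$$\sum_j\big[\phi(D_1u(j))+\phi(D_2u(j))\big]. \tag{23}$$

The family includes anisotropic TV, the Huber and log-cosh potentials, and the generalized Gaussian potentials of [19]. The proof below combines Stein's identity [20] with the harmonic coordinates of homogenization theory [21].

**Theorem 4:** Assume (1) with $\sigma=N^{-a}$ and $0<a<7/12$. For every such $\phi$, possibly depending on $N$, $\sigma$ and $A$, some image with Property A has mean squared error at least $c\,\sigma^{4/3}/N$ under (23). The constant does not depend on $\phi$.

*Proof:* Here put $\mu=\phi'(1)$ and $f=\hat x-x$.

Suppose first that $\mu\ge\sigma^{2/3}$. Take $N$ isolated pixels of value $3/4$ on a background of $1/4$. If $|f|\le1/8$ at such a pixel and its neighbors, every subgradient of (23) is at least $4\phi'(1/8)\ge\mu/2$ in that coordinate. The argument of Lemma 2 gives $r^2\gtrsim N\sigma^{4/3}$.

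Now suppose $\mu<\sigma^{2/3}$. Let $X_i(j)=j_i/N$ for $0\le j_i<N$, and consider the images

$$x^s=\tfrac12+s_1X_1+s_2X_2,\qquad s\in[0,\tfrac18]^2.$$

They have Property A. We may assume that $r^2\le N\sigma^{4/3}$ for all of them.

By optimality, $\xi-A^\top Af=D^\top p+\pi$, where $|p_i|\le\mu$ and $\pi$ is supported on the saturated pixels. There are at most $16\|f\|^2$ of these, so $\|\pi\|_1\lesssim(1+\|\xi\|_\infty)\|f\|^2$. Since $\|DX_i\|_1\le2N$,

$$\mathbb E\big|\langle\xi-A^\top Af,X_i\rangle\big|\lesssim N\sigma^{2/3}. \tag{24}$$

Mollify $\phi$ at scale $\epsilon$, and replace the box by the penalty $\epsilon^{-1}\sum_j\operatorname{dist}(u(j),[0,1])^3$. By strong convexity, the minimizers converge to the original ones as $\epsilon\to0$. Their norms are at most $C_{N,\phi}(1+\|z\|)$, so the first and second moments used below also converge.

Let $H$ be the Hessian of the smoothed penalty at its minimizer. The form $\langle u,Hu\rangle$ is a nonnegative combination of squared differences and squared values of $u$. Define

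$$\mathcal E(u)=\min_Y\big\{\|A(Y-u)\|^2+\langle Y,HY\rangle\big\}=\|Au\|^2-\langle A^\top Au,(A^\top A+H)^{-1}A^\top Au\rangle.$$

Implicit differentiation gives

$$\partial_{s_i}\langle\xi-A^\top Af,X_i\rangle=\mathcal E(X_i).$$

Let $\bar{\mathbb E}$ include a uniform average over $s$. Integrating in $s_i$ and using (24) shows that $\bar{\mathbb E}\,\mathcal E(X_i)\lesssim N\sigma^{2/3}$ for all small $\epsilon$.

Let $Y_i$ attain $\mathcal E(X_i)$. For $k\in\{1,\dots,m\}^2$ with $m<N/2$, the images $u_k=\sin 2\pi(k_1X_1+k_2X_2)$ are orthogonal and have squared norm $n/2$. Test $\mathcal E(u_k)$ with $\sin2\pi(k_1Y_1+k_2Y_2)$. The sine is Lipschitz and vanishes at zero, so

$$\mathcal E(u_k)\lesssim m^2\big(\mathcal E(X_1)+\mathcal E(X_2)\big).$$

Choose $m=\lfloor c\sqrt N\sigma^{-1/3}\rfloor$ with $c$ small. Then $\bar{\mathbb E}\,\mathcal E(u_k)\le\frac12\|Au_k\|^2$. Gaussian integration by parts gives

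$$\bar{\mathbb E}\big[\langle z,Au_k\rangle\langle Af,Au_k\rangle\big]=\sigma\big(\|Au_k\|^2-\bar{\mathbb E}\,\mathcal E(u_k)\big)\ge\tfrac12\sigma\|Au_k\|^2.$$

By the Cauchy–Schwarz inequality, $\bar{\mathbb E}\langle A^\top Af,u_k\rangle^2\gtrsim\sigma^2\|u_k\|^2$. Bessel's inequality now yields

$$\bar{\mathbb E}\|f\|^2\gtrsim\sigma^2m^2\gtrsim N\sigma^{4/3}.$$

Let $\epsilon\to0$ and choose an $s$ whose error is at least the average. ■

## VI. Conclusion

For well-conditioned blurs and Gaussian noise of level $N^{-a}$ with $0<a<7/12$, we determined the error exponents of exact and smoothed isotropic TV on every image with Properties A and B. Exact TV loses the factor $\sigma^{-4/21}$, up to logarithms. Smoothed TV with $\beta=N^{-2}$ is, in the worst case and up to logarithms, at least as accurate as every penalty of the form (23). In this setting $\beta$ is a statistical parameter, and driving it to zero makes the restoration worse.

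The results are asymptotic, and the logarithmic powers are not optimized. They do not cover Poisson or salt-and-pepper noise, or blurs with spectral zeros such as motion blur. They therefore identify a mechanism for the PSNR gain reported in [1], but do not prove that it caused the gain in those experiments.
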